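\documentclass{article}
\usepackage{times,amsmath,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\def\qed{\hspace*{\fill}{\large$\square$}}
\def\E{\mathrm{E}}
\def\Var{\operatorname{Var}}

\let\phi\varphi
\let\le\leqslant
\let\ge\geqslant

\begin{document}

\title{The second-order term of partial sorting\\
  \large\em What it costs to find the levels of a large poset}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
The least expected number of pairwise comparisons with which a random partial
order on $n$ elements can be learned is shown to be $n^2/4+\kappa n+o(n)$ for a
constant $\kappa$ with $1.08<\kappa<1.22$. This sharpens Heitzig's estimate
$n^2/4+o(n^2)$. Moreover, every algorithm needs at least $n^2/4+\kappa n-o(n)$
comparisons on almost all posets.

~

\noindent
{\bf Key words:} average-case, entropy, four functions theorem, poset, sorting.
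\end{abstract}

\section{Introduction}

In partial sorting, an unknown member $P$ of the set $\mathcal P(n)$ of strict
partial orders on $\{0,\dots,n-1\}$ has to be identified. Comparing two points
$x,y$ tells us whether $x<y$, $y<x$, or $x\parallel y$ (neither). For an
algorithm $\phi$ that is correct on all of $\mathcal P(n)$, let $c_\phi(P)$ be
the number of comparisons it makes on $P$, and let $e(n)$ be the minimum over
$\phi$ of the average of $c_\phi$. Randomization cannot lower this minimum, and
we assume that no pair is compared twice.

The problem goes back to Faigle and Tur\'an \cite{FT}. Daskalakis et al.\
\cite{DKMRV} showed that posets of width $w$ can be sorted with
$O(n(w+\log n))$ comparisons, but a typical poset has width about $n/2$. For
the average case, Heitzig \cite{H} obtained $e(n)=n^2/4+o(n^2)$, and we know of
no later improvement. He used the theorem of Kleitman and Rothschild \cite{KR}
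that almost all posets have three levels. All pairs on adjacent levels must be
compared, and his algorithm first searches for the levels, at a cost which he
estimates by $O(n^{3/2})$.

In this paper, the cost of that search is determined asymptotically. It is
proved that
\[ e(n)=\frac{n^2}{4}+\kappa n+o(n),\qquad 1.08<\kappa<1.22, \]
where $\kappa$ is the value per point of a game described in
Section~\ref{sec:game}. The lower bound holds for almost all posets and not just
on average. The exact value of $\kappa$ remains open. For comparison,
$\log_2|\mathcal P(n)|=n^2/4+3n/2+O(\log n)$ by \cite{KR}. Thus for large $n$,
pairwise comparisons save more than $0.28n$ queries over any scheme of arbitrary
yes/no questions.

The main obstacle to the existence of $\kappa$ is that the middle level of a
random poset has $n/2+O(1)$ points, whereas the levels in the game are
independent. Section~\ref{sec:lower} shows that no algorithm gains a linear
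amount from this knowledge. Section~\ref{sec:alg} gives the matching algorithm,
and Sections~\ref{sec:klow} and~\ref{sec:kup} estimate $\kappa$.

\section{The level game}\label{sec:game}

Say that $P$ {\em fits} a level function $\sigma\in\{0,1,2\}^n$ if $x<y$
implies $\sigma_x<\sigma_y$, and $\sigma_y-\sigma_x=2$ implies $x<y$. A
comparison of $x$ and $y$ is {\em useful} if $|\sigma_x-\sigma_y|=1$, and {\em
wasted} otherwise. If $B$ points have level $1$, there are $B(n-B)$ useful
pairs, and each can be made comparable or not independently of the others. So
the number of fitting pairs $(\sigma,P)$ is
$N(n)=\sum_b\binom nb2^{(b+1)(n-b)}$. Brightwell, Pr\"omel, and Steger
\cite{BPS} proved that, for some $C>1$,
\begin{equation}\label{eq:bps}
  |\mathcal P(n)|=N(n)\big(1+O(C^{-n})\big)
\end{equation}
(see \cite{Li} for this formulation and for refinements).

Let $\Pr^*$ be the uniform distribution on fitting pairs. Let $\Pr$ be the
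distribution in which the $\sigma_x$ are independent with law
$(\frac14,\frac12,\frac14)$ and $P$ is uniform among the orders fitting
$\sigma$. Call $(\sigma,P)$ {\em rigid} if the answers for the useful pairs
determine $P$ within $\mathcal P(n)$ and every point lies in a three-element
chain. In that case $P$ fits no other level function. The next lemma takes the
place of \cite[Lemma~2]{H}, which cannot be used as stated: it prescribes the
sizes of the outer levels exactly, while they fluctuate by order $\sqrt n$.

\begin{lemma}\label{lem:model}
  We have $\Pr^*\le O(\sqrt n)\Pr$. Under $\Pr^*$, the mean of $(B-n/2)^2$ is
  bounded, $(\sigma,P)$ is rigid with probability $1-2^{-\Omega(n)}$, and the law
  of $P$ has total variation distance $2^{-\Omega(n)}$ from the uniform law on
  $\mathcal P(n)$.
\end{lemma}
{\em Proof.}
The two distributions agree conditionally on $B$, which is binomial under $\Pr$.
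Under $\Pr^*$, the value $B=b$ has weight $\binom nb2^{-(b-(n-1)/2)^2}$, and
these weights add up to at least $\frac12\binom n{\lfloor n/2\rfloor}$. This
gives the first two claims. It also shows that, with probability
$1-2^{-\Omega(n)}$, each level has at least $n/5$ points.

Given such levels, the following hold with probability $1-O(n^2(3/4)^{n/5})$.
Any points of levels $0$ and $2$ have a point between them. Every point of level
$1$ has a point above and a point below it. For all $x\ne y$ on the same level,
the answers for $x$ and $y$ against some point of an adjacent level refute $x<y$
by transitivity. These properties imply rigidity. As $(\sigma,P)\mapsto P$ is
injective on rigid pairs, the last claim follows from (\ref{eq:bps}).\qed

~

The {\em level game} is played on $m$ points whose hidden levels are independent
with law $(\frac14,\frac12,\frac14)$. The player also has infinitely many {\em
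references} on each level, that is, further points whose levels are known. Any
pair may be compared once. Given the levels, the answers are independent, and
$x<y$, $y<x$, $x\parallel y$ have the probabilities
\begin{equation}\label{eq:psi}
  \psi_<=\tfrac12(\sigma_y-\sigma_x)_+,\qquad
  \psi_>=\tfrac12(\sigma_x-\sigma_y)_+,\qquad
  \psi_\parallel=1-\tfrac12|\sigma_x-\sigma_y|.
\end{equation}
A strategy must almost surely stop and name all levels correctly. Its {\em
waste} is the number of its wasted comparisons. (A similar notion of regret is
studied for stochastic block models in \cite{GILL}.) Let $W_m$ be the infimum of
the expected waste. Disjoint sets of points can be treated separately, so $W_m$
is subadditive, and we define
\[ \kappa:=\lim_{m\to\infty}W_m/m=\inf_m W_m/m. \]

A {\em position} $h$ lists the answers obtained so far, and possibly the levels
of some {\em disclosed} points. References count as disclosed. The conditional
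law $\mu_h$ of $\sigma$ is proportional to the product of the factors
$\binom2{\sigma_x}$, one factor (\ref{eq:psi}) for each answer, and one indicator
for each disclosure. A point is {\em certain} if its level is constant under
$\mu_h$. Such a point can always be replaced by a new reference.

To {\em resolve} a point, compare it in rounds with three new references, one
from each level, until it is certain. A round wastes at most two comparisons and
succeeds with probability at least $\frac12$. Indeed, an outer point is settled
if it is comparable to the middle reference, and a middle point is settled if it
is comparable to both outer references or to neither. Hence resolving has
expected waste at most $4$ whatever the level, and $\kappa\le4$.

We need one property of $\mu_h$. It is a multiplicative form of translation
submodularity \cite{Mu}; see \cite{HKS} for related uses of the four functions
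theorem. A function on $\mathbb Z$ is called log-concave only if its support is
an interval.

\begin{lemma}\label{lem:lattice}
  Let $F$ be a finitely supported function of integer vectors $\sigma$ which is
  a product of log-concave functions of single coordinates $\sigma_x$ and of
  differences $\sigma_y-\sigma_x$. Let $f$ be a marginal of $F$. Then for
  $\lambda\in\{0,1\}$, added to or subtracted from all coordinates,
  \[ f(\sigma)f(\tau)\le
     f\big((\sigma+\lambda)\wedge\tau\big)\,f\big(\sigma\vee(\tau-\lambda)\big). \]
  In particular, this holds for all marginals of $\mu_h$.
\end{lemma}
{\em Proof.}
With $\eta=\tau-\sigma$, the vectors on the right are $\sigma+\min(\eta,\lambda)$
and $\sigma+(\eta-\lambda)_+$. The two increments are nondecreasing functions of
$\eta$ which vanish at $0$ and add up to $\eta$. So the two new arguments of any
factor lie between the old ones and have the same sum. This proves the claim for
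$f=F$.

The four functions theorem \cite{AD} says that if nonnegative functions on a
finite distributive lattice satisfy
$f_1(\alpha)f_2(\beta)\le f_3(\alpha\wedge\beta)f_4(\alpha\vee\beta)$ for all
$\alpha,\beta$, then $\sum f_1\sum f_2\le\sum f_3\sum f_4$. Apply it, on a large
box in the coordinates to be summed out, to $F(\sigma,\cdot-\lambda)$,
$F(\tau,\cdot)$, $F((\sigma+\lambda)\wedge\tau,\cdot)$, and
$F(\sigma\vee(\tau-\lambda),\cdot-\lambda)$.\qed

\section{The lower bound}\label{sec:lower}

By Lemma~\ref{lem:model}, we can pass from the game to posets if the waste of a
strategy is substantially below $\kappa m$ only with probability $o(m^{-1/2})$.
To prove this, we show that the value of a position is usually insensitive to a
single answer.

Let $V(h)$ be the infimum of the expected total waste, past and future, given
$h$. If $h'$ arises from $h$ by a comparison, then $V(h)\le\E V(h')$. A
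comparison of two certain points just adds its own waste to $V$. If $h'$ arises
by disclosing two points, then
\begin{equation}\label{eq:disclose}
  V(h)-8\le\E V(h')\le V(h),
\end{equation}
since the player may ignore the disclosure or obtain it by resolving.

Let $M$ be the sum of the $m$ hidden levels. Given $h$ and points $x,y$, put
$I=(\sigma_x,\sigma_y)$. Let $h_i$ be the position after disclosing $I=i$, and
put $V_i=V(h_i)$ and $M_i=\E(M\mid h_i)$. The following proof uses a
disagreement exploration in the manner of van den Berg and Maes \cite{BM}.

\begin{lemma}\label{lem:lip}
  If each uncertain point of $h$ has been compared at most $\Delta$ times, then
  $\Var(V_I\mid h)\le50\Delta^2\Var(M_I\mid h)$.
\end{lemma}
{\em Proof.}
We first show that, for possible values $i\le j$ of $I$,
\begin{equation}\label{eq:lip}
  |V_i-V_j|\le5\Delta(M_j-M_i).
\end{equation}
A player in position $h_i$, with true levels $\sigma$, constructs levels
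$\tau\ge\sigma$ as follows. Initially $Z$ consists of $x$, $y$, and the
references, with $(\tau_x,\tau_y)=j$ and $\tau=\sigma$ on the references. As long
as some $z\notin Z$ has been compared in $h$ with a point of $Z$ at which
$\sigma$ and $\tau$ differ, resolve $z$, choose $\tau_z$, and add $z$ to $Z$.
Here $\tau_z\ge\sigma_z$ is drawn from a monotone coupling of the laws of the
level of $z$ under $\mu_h$, given the values $\sigma_Z$ and $\tau_Z$ on $Z$
respectively. Such a coupling exists because these laws are ordered in
likelihood ratio, by Lemma~\ref{lem:lattice} with $\lambda=0$.

When the process stops, the product form of $\mu_h$ shows that the levels outside
$Z$ have the same law given $\sigma_Z$ as given $\tau_Z$. Put $\tau=\sigma$
there. By the chain rule, $\tau$ has law $\mu_{h_j}$. Since $\tau\ge\sigma$, the
expected number of points where they differ is at most $M_j-M_i$. Each of these
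points is uncertain in $h$. It therefore causes at most $\Delta$ points to be
resolved, and it changes the past waste by at most $\Delta$.

The player can now follow any strategy for $h_j$, using a new reference of level
$\tau_z$ whenever some $z\in Z$ is called for. This finds $\tau$ and hence
$\sigma$, so $V_i\le V_j+5\Delta(M_j-M_i)$. Starting from $h_j$ and constructing
$\tau\le\sigma$ gives the other half of (\ref{eq:lip}).

For arbitrary possible $i,j$, the law $\pi$ of $I$ satisfies
$\pi_i\pi_j\le\pi_{i\wedge j}\pi_{i\vee j}$. Apply (\ref{eq:lip}) once by way of
$i\wedge j$ and once by way of $i\vee j$, and average. This gives
$|V_i-V_j|\le5\Delta(M_{i\vee j}-M_{i\wedge j})$. At most four pairs $(i,j)$ have
a given meet and join, so
\[ \tfrac12\sum_{i,j}\pi_i\pi_j(V_i-V_j)^2
   \le50\Delta^2\sum_{k\le l}\pi_k\pi_l(M_l-M_k)^2
   \le50\Delta^2\Var(M_I\mid h), \]
as claimed.\qed

~

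We control $\Var(M_I\mid h)$ by disclosing a few random points, a device known
as pinning (cf.~\cite{Mo}).

\begin{lemma}\label{lem:conc}
  Uniformly over all strategies, the waste is less than $\kappa m-25m^{29/30}$
  with probability $O(m^{-17/30})$.
\end{lemma}
{\em Proof.}
We may assume that the strategy is deterministic and that $m$ is large. Put
$k=\lceil m^{1/30}\rceil$, $\gamma=k^{-3}$, $\Delta=k^4$, and $L=2k^2m$. An
observer watches the run and receives disclosures which the player does not see.
Positions and certainty now refer to the observer. At the start, each point is
disclosed with probability $1/k$. Call a comparison {\em live} if it involves an
uncertain point. After each live comparison, both of its points are disclosed
with probability $\gamma$. All these coin tosses are independent. The
observation stops as soon as one of the following happens.

(i) Some point has been compared $\Delta$ times and is still uncertain. This has
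probability at most $m(1-\gamma)^\Delta\le m\exp(-k)$.

(ii) There have been $L$ live comparisons. Condition on $\sigma$ and consider a
useful comparison of $x$ with $z$. Its two possible answers are equally likely.
One forces $\tau_x-\tau_z\ge\sigma_x-\sigma_z$ for all consistent level functions
$\tau$, and the other forces the reverse inequality. So $x$ is certain once both
kinds of answer have occurred with initially disclosed partners.

By Hoeffding's inequality, the probability that $x$ has $k^2$ useful comparisons
and one kind occurs fewer than $k^2/4$ times among the first $k^2$ is
$2^{-\Omega(k^2)}$. The partners are distinct, and the initial disclosures are
independent of the run. Hence, except with probability $m2^{-\Omega(k)}$, no
point has more than $k^2$ useful comparisons while it is uncertain. Then at most
$k^2m$ live comparisons are useful, and the waste is at least $k^2m\ge\kappa m$.

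(iii) The run ends. Then $V$ equals the waste. We estimate $V$ at the end of the
observation, whichever way it stops. Its initial value is $W_{m'}\ge\kappa m'$,
where $m'$ is the number of undisclosed points. Except with probability
$2^{-\Omega(m/k)}$, this is at least $\kappa m-8m/k$. Comparisons that are not
live cannot decrease $V$. A live step, consisting of the comparison and the coin
toss, changes $V$ by at least $-8\gamma$ in conditional expectation, by
(\ref{eq:disclose}). These conditional expectations add up to at least
$-8\gamma L=-16m/k$.

It remains to bound the martingale part. Let the $t$-th live step compare $x$
and $y$ in position $h$, and put $v_t=\Var(M_I\mid h)$. If $I$ is disclosed after
the comparison, the value becomes $V_I$ or $V_I+1$. By (\ref{eq:disclose}), the
new value is therefore in every case within $9$ of the conditional expectation
of $V_I$ given the new position. By Lemma~\ref{lem:lip}, its conditional variance
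is $O(1+\Delta^2v_t)$.

On the other hand, the step discloses $I$ with probability $\gamma$. So the
increment of the observer's martingale $\E(M\mid\cdot)$ in this step has
conditional variance at least $\gamma v_t$, whence
\[ \gamma\,\E\sum_tv_t\le\Var M=m/2. \]
The martingale part of $V$ thus has variance
$O(L+\Delta^2m/\gamma)=O(k^{11}m)$. By Chebyshev's inequality, it is below $-m/k$
with probability $O(k^{13}/m)=O(m^{-17/30})$. Outside the exceptional events, the
waste is at least $\kappa m-25m/k$.\qed

\begin{theorem}\label{thm:lower}
  Every algorithm $\phi$ satisfies $c_\phi(P)\ge n^2/4+\kappa n-26n^{29/30}$ for
  all but a fraction $O(n^{-1/15})$ of the posets $P\in\mathcal P(n)$. Moreover,
  $e(n)\ge n^2/4+\kappa n-O(n^{29/30})$.
\end{theorem}
{\em Proof.}
Let $P$ fit $\sigma$. Changing the answer for one useful pair gives another order
fitting $\sigma$. So, as in \cite[Lemma~1]{H}, $\phi$ must compare all useful
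pairs, and
\begin{equation}\label{eq:count}
  c_\phi(P)=n^2/4-(B-n/2)^2+\mbox{(waste of $\phi$)}.
\end{equation}
Under $\Pr$, running $\phi$ and then resolving all uncertain points is a strategy
for the level game with $m=n$. If $(\sigma,P)$ is rigid, nothing is left to
resolve. Indeed, every level function consistent with the answers is fitted by an
order consistent with them, and that order must be $P$.

By Lemmas~\ref{lem:model} and~\ref{lem:conc}, the waste of $\phi$ is thus less
than $\kappa n-25n^{29/30}$ with $\Pr^*$-probability
$O(n^{1/2-17/30})=O(n^{-1/15})$. Since the waste is nonnegative, both claims
follow from (\ref{eq:count}) and Lemma~\ref{lem:model}.\qed

\section{A blockwise algorithm}\label{sec:alg}

Fix $\varepsilon>0$. Choose $m$ and a deterministic strategy for $m$ points with
expected waste less than $(\kappa+\varepsilon)m$. Interrupt it after $J$
comparisons and resolve the points that are still uncertain. This adds at most
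$4m$ times the probability of an interruption to the expected waste. For a large
constant $J$, the resulting strategy $\chi$ therefore still has expected waste
less than $(\kappa+\varepsilon)m$. The algorithm $\phi_\varepsilon$ in
Figure~\ref{fig:alg} applies $\chi$ to blocks of $m$ points and takes its
references from a small sample. It is meant for large $n$.

\begin{figure}[ht]\caption{The algorithm $\phi_\varepsilon$}\label{fig:alg}
\begin{tabbing}
~~~~\=input:~~~~~\=a comparison oracle for $P\in\mathcal P(n)$\\
\>output:\>$P$\\[2mm]
\>1~~~~\=take the least $k\ge n^{1/3}$ with $m\mid n-k$\\
\>2\>compare all pairs in the sample $\{0,\dots,k-1\}$\\
\>3\>use the height of each sample point within the sample as its level\\
\>4\>{\bf for} each of $(n-k)/m$ disjoint blocks of $m$ other points {\bf do}\\
\>5\>~~~~~run $\chi$ on the block, with sample points as references\\
\>\>{\em (go to line 8 as soon as a height exceeds 2, the references}\\
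\>\>{\em ~for a block run out, or $\chi$ receives an impossible answer)}\\
\>6\>compare all new pairs on adjacent levels\\
\>7\>{\bf if} the answers determine $P$ {\bf then} output $P$ and stop\\
\>8\>compare all remaining pairs and output $P$.
\end{tabbing}
\end{figure}

\begin{theorem}\label{thm:main}
  $e(n)=n^2/4+\kappa n+o(n)$. Moreover, for algorithms $\phi$ attaining $e(n)$
  and uniformly random $P$, the quotient $(c_\phi(P)-n^2/4)/n$ converges to
  $\kappa$ in probability.
\end{theorem}
{\em Proof.}
Lines 7--8 make $\phi_\varepsilon$ correct on every input. It never makes more
than $\binom n2$ comparisons. So by Lemma~\ref{lem:model} we may work with
$\Pr^*$, and we may neglect events of probability $n2^{-\Omega(k)}$.

Up to such an event, the sample has at least $k/5$ points on each level, each of
them lies in a three-element chain of the sample, and $(\sigma,P)$ is rigid. Then
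line 3 finds the true levels. The references run out only if resolving some point
takes at least $k/5-J$ rounds, which is negligible as well. Hence line 5 behaves
like $\chi$ with unlimited references, and the algorithm stops in line 7.

Since $B/n\to\frac12$ in probability, the joint law of the levels in a block
converges to the product law of the game. Given these levels, the expected waste
of $\chi$ is bounded by a constant. For large $n$, each block therefore has
expected waste at most $(\kappa+\varepsilon)m$. Line 2 makes $O(n^{2/3})$
comparisons, and there are at most $n^2/4$ useful pairs. So
$e(n)\le n^2/4+(\kappa+\varepsilon)n+o(n)$ for every $\varepsilon>0$. With
Theorem~\ref{thm:lower}, this proves the first claim.

For optimal $\phi$, the variable $(c_\phi(P)-n^2/4)/n-\kappa$ has mean $o(1)$. So
has its negative part, by Theorem~\ref{thm:lower}, (\ref{eq:count}), and
Lemma~\ref{lem:model}. It thus tends to $0$ in $L^1$.\qed

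\section{A lower estimate for $\kappa$}\label{sec:klow}

The hidden levels carry $\frac32$ bits per point. We shall bound the information
in an answer by its expected waste and the decrease of a potential.

Call one of the $m$ points {\em fresh} if it has been neither compared nor
disclosed. Its level then has law $(\frac14,\frac12,\frac14)$ and is independent
of all others. If the level of a point $x$ has law $(a_x,b_x,c_x)$ in the current
position, put $u_x=\sqrt{a_xc_x}$.

\begin{lemma}\label{lem:single}
  In any position, if $x$ is not fresh, then $b_x\ge3u_x$ and hence
  $u_x\le\frac15$.
\end{lemma}
{\em Proof.}
If $x$ is disclosed or has been found comparable to some point, then $u_x=0$.
Otherwise there was an answer $x\parallel z$. Delete its factor from $\mu_h$, and
replace $\binom2{\sigma_x}$ and $\binom2{\sigma_z}$ by the indicators of
$\{0,1,2\}$. Let $f_{ij}$ be the marginal of the resulting function at
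$(\sigma_x,\sigma_z)=(i,j)$. Then $(a_x,b_x,c_x)$ is proportional to
\[ (f_{00}+f_{01},\ f_{10}+4f_{11}+f_{12},\ f_{21}+f_{22}). \]
Lemma~\ref{lem:lattice} with $\lambda=1$ gives
\[ f_{00}f_{21}\le f_{10}f_{11},\quad f_{01}f_{22}\le f_{11}f_{12},\quad
   f_{00}f_{22}\le f_{11}^2,\quad f_{01}f_{21}\le f_{11}^2. \]
If $f_{11}=0$, then $u_x=0$. Otherwise scale to $f_{11}=1$ and put
$g=f_{10}+f_{12}$. The numbers $f_{00}f_{22}$ and $f_{01}f_{21}$ are at most $1$,
and their product is at most $g^2/4$. So their sum is at most $1+\min(1,g^2/4)$,
and
\[ 9(f_{00}+f_{01})(f_{21}+f_{22})\le9\big(g+1+\min(1,g^2/4)\big)\le(g+4)^2. \]
The last step reads $3+3g/2\le g+4$ for $g\le2$, and $(g-2)(g+1)\ge0$ for
$g\ge2$. Finally, $1=a_x+b_x+c_x\ge5u_x$.\qed

~

Now consider a comparison of $x$ and $y$, and let $\pi_{ij}$ be the probability
that $(\sigma_x,\sigma_y)=(i,j)$. The answers $x<y$, $y<x$, $x\parallel y$ have
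the probabilities
\[ s=\tfrac12(\pi_{01}+\pi_{12})+\pi_{02},\qquad
   t=\tfrac12(\pi_{10}+\pi_{21})+\pi_{20},\qquad r=1-s-t. \]
Let $H$ be the entropy of $(s,t,r)$ in bits, and let $w$ be the probability that
the comparison is wasted. Put
\[ R=4\sqrt{st},\qquad
   \delta=r-s-t=\pi_{00}+\pi_{11}+\pi_{22}-\pi_{02}-\pi_{20}. \]
For any point $z$, let $D_z$ be the expected decrease of $u_z$ caused by the
answer. Since $\sqrt{ac}$ is concave, $D_z\ge0$.

\begin{lemma}\label{lem:pair}
  If neither $x$ nor $y$ is fresh, then $R^2-\delta^2\le\frac85(D_x+D_y)$ and
  $R\le\sqrt{11/7}\,w$.
\end{lemma}
{\em Proof.}
Put $\alpha=\pi_{02}+\pi_{01}/2$, $\beta=\pi_{20}+\pi_{21}/2$, and
$Y_x=c_x\alpha+a_x\beta$. Define $Y_y$ symmetrically. Only the answer
$x\parallel y$ can leave $u_x$ positive, so
$u_x-D_x=\sqrt{(a_x-\alpha)(c_x-\beta)}$. Hence
\[ u_x(u_x-D_x)=\sqrt{c_x(a_x-\alpha)\cdot a_x(c_x-\beta)}\le u_x^2-Y_x/2, \]
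and $Y_x\le2u_xD_x\le\frac25D_x$ by Lemma~\ref{lem:single}.

For $i<k$ and $j<l$, the minors $[ik|jl]=\pi_{ij}\pi_{kl}-\pi_{il}\pi_{kj}$ are
nonnegative by Lemma~\ref{lem:lattice}. Multiplying out verifies the identity
\begin{multline*}
  (\pi_{00}+\pi_{22})(\pi_{11}-\pi_{02}-\pi_{20})+Y_x+Y_y-4st\\
  =[01|01]+[12|12]+\tfrac12\big([02|01]+[02|12]+[01|02]+[12|02]\big).
\end{multline*}
The first product is at most $\delta^2/4$, because its factors add up to
$\delta$. So $R^2-\delta^2\le4(Y_x+Y_y)$, which proves the first claim.

For the second we may assume $st>0$. Then $\pi_{11}>0$, for the following reason.
The support of $\mu_h$ is defined by integer bounds on coordinates and on their
differences. It contains vectors with $\sigma_x<\sigma_y$ and with
$\sigma_x>\sigma_y$, and some convex combination of these has
$0<\sigma_x=\sigma_y<2$. Rounding all coordinates up, or all down, gives a vector
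in the support with $\sigma_x=\sigma_y=1$.

As $R$ and $w$ are homogeneous in $\pi$, scale to $\pi_{11}=1$.
Lemma~\ref{lem:single}, applied after disclosing $\sigma_y=1$ or $\sigma_x=1$,
gives $\pi_{01}\pi_{21}\le\frac19$ and $\pi_{10}\pi_{12}\le\frac19$. Write
$p=\pi_{02}$ and $p'=\pi_{20}$. The minors give
\[ \pi_{01}\pi_{10}\le\pi_{00},\quad\pi_{12}\pi_{21}\le\pi_{22},\quad
   p\le\pi_{01}\pi_{12},\quad p'\le\pi_{10}\pi_{21}. \]
With $A=\pi_{01}+\pi_{12}$, $A'=\pi_{10}+\pi_{21}$, and $X=AA'+p+p'$, it follows
that
\[ w\ge\tfrac79+X,\qquad pA'\le A/9,\qquad p'A\le A'/9,\qquad pp'\le\tfrac1{81}. \]
Thus $2pA'\le\frac23\sqrt{pAA'}\le p+AA'/9$. Likewise $2p'A\le p'+AA'/9$, and
$4pp'\le\frac29(p+p')$. Therefore
$R^2=4(A+2p)(A'+2p')\le\frac{44}9X$, while $w^2\ge\frac{28}9X$.\qed

\begin{lemma}\label{lem:entropy}
  For every probability vector $(s,t,r)$, we have
  $H-1\le0.14R+0.54(R^2-\delta^2)$.
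\end{lemma}
{\em Proof.}
Let $H_2$ be the binary entropy and
$\eta(\xi)=H_2\big((1-\sqrt{1-\xi^2})/2\big)$. For $\xi=1/\cosh\theta$ one finds
$\eta'(\xi)=\theta/(\sinh\theta\,\ln2)$, so $\eta$ is convex on $[0,1]$. We claim
that
\begin{equation}\label{eq:eta}
  \eta(\xi)\le0.28\xi+0.72\big(\sqrt{1+3\xi^2}-1\big).
\end{equation}
If $p^2+q^2/3\le1$, then by the Cauchy--Schwarz inequality the right side is at
least $\ell(\xi)=0.28\xi+0.72(p+q\xi-1)$. Table~\ref{tab:eta} covers $[0,1]$ by
intervals and gives for each a line $\ell$ that is at least $\eta$ at both ends.
By convexity, this proves (\ref{eq:eta}).

\begin{table}[ht]\caption{Proof of (\ref{eq:eta}), with $\eta$ rounded up and $\ell$ rounded down}\label{tab:eta}
\begin{center}
\begin{tabular}{l|l|l|l}
interval & $(p,q)$ & $\eta$ at the ends & $\ell$ at the ends\\ \hline
$[0,\,0.1]$    & $(1,\,0)$       & 0, 0.026     & 0, 0.028\\
$[0.1,\,0.28]$ & $(0.95,\,0.54)$ & 0.026, 0.142 & 0.030, 0.151\\
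$[0.28,\,0.6]$ & $(0.8,\,1.039)$ & 0.142, 0.469 & 0.143, 0.472\\
$[0.6,\,0.8]$  & $(0.64,\,1.33)$ & 0.469, 0.722 & 0.483, 0.730\\
$[0.8,\,1]$    & $(0.5,\,1.5)$   & 0.722, 1     & 0.728, 1
\end{tabular}
\end{center}
\end{table}

Put $d=s+t=(1-\delta)/2$; the case $d=0$ is trivial. Then
$H=H_2(d)+d\,\eta(R/(2d))$, and
$H_2(d)\le1-\delta^2/(2\ln2)\le1-0.72\delta^2$. Using (\ref{eq:eta}) and
$\sqrt X\le X+\frac14$, we get
\[ d\,\eta\big(R/(2d)\big)\le0.14R+0.72\big(\sqrt{d^2+3R^2/4}-d\big)
   \le0.14R+0.18\delta^2+0.54R^2. \]
Adding the two estimates proves the lemma.\qed

\begin{theorem}\label{thm:klow}
  $\kappa>1.08$.
\end{theorem}
{\em Proof.}
Give a point $z$ the potential $0.229$ if it is fresh, and $0.864u_z$ otherwise.
No potential increases in expectation when two other points are compared. If a
fresh $x$ is compared with $y$, and $\rho=\E\sigma_y/2$, then the expected new
value of $u_x$ is $\frac14\sqrt{\rho(1-\rho)}\le\frac18$. So the potential of a
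compared point $x$ falls in expectation by at least $d_x$, where $d_x=0.121$ if
$x$ is fresh and $d_x=0.864D_x$ otherwise. We claim that every comparison
satisfies
\begin{equation}\label{eq:step}
  H-1\le0.176w+d_x+d_y.
\end{equation}

(i) If neither point is fresh, this follows from Lemmas~\ref{lem:pair}
and~\ref{lem:entropy}, as $0.14\sqrt{11/7}<0.176$ and $0.54\cdot\frac85=0.864$.

(ii) If both are fresh, then $w=\frac12$ and
$(s,t,r)=(\frac3{16},\frac3{16},\frac58)$. So $H-1<0.33$, which is the right side
of (\ref{eq:step}).

(iii) Let only $x$ be fresh. Write $a,b,c,u$ for $a_y,b_y,c_y,u_y$, and assume
$a\ge c$ by duality. Here $w=\frac12$ and $D_y=u/2$, so (\ref{eq:step}) reads
$H-1.209\le0.432u$. We have $s=b/8+c/2$, $t=b/8+a/2$, and $r=3b/4+(a+c)/2$. For
every probability vector $q$,
$H\le-s\log_2q_1-t\log_2q_2-r\log_2q_3$. The choices $q=(3,12,25)/40$ and
$q=(2,3,9)/14$ give
\[ H-1.209\le c-0.016b\quad\mbox{and}\quad H-1.209\le0.221a+0.514c-0.102b. \]
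Recall that $b\ge3u$. If $c\le0.48u$, the first bound suffices. Otherwise
$\theta=\sqrt{c/a}$ lies in $[0.48,1]$, and the second bound is at most
$(0.221/\theta+0.514\theta-0.306)u$. The bracket is convex in $\theta$ and is
less than $0.432$ at both ends. This proves (\ref{eq:step}).

Now fix a strategy, which we may take to be deterministic. Given $\sigma$, a
useful answer has entropy $1$ and a wasted one has entropy $0$. An answer thus
has mutual information $H-1+w$ with $\sigma$. Since $\sigma$ is eventually known,
the chain rule and (\ref{eq:step}) give
\[ \tfrac32m=\E\sum(H-1+w)\le1.176\,\E(\mbox{waste})+0.229m, \]
where the sum runs over all comparisons. Hence
$\kappa\ge1.271/1.176>1.08$.\qed

\section{An upper estimate for $\kappa$}\label{sec:kup}

The strategy described here compares unknown points with each other, so that one
answer informs about two levels. To describe it, we allow other laws for the
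levels.

A {\em stock} is a finite formal sum $X=\sum_i[\mu_i]$ of nonnegative vectors
$\mu_i$ indexed by $\{0,1,2\}$. Write $|\mu|$ for the sum of the entries of
$\mu$. At scale $m$, the game for $X$ has $\lfloor m|\mu_i|\rfloor$ points with
law $\mu_i/|\mu_i|$ for each $i$, all independent. An additional point raises the
optimal expected waste by at least $0$, as it can be imitated by references, and
by at most $4$. So by subadditivity the optimal expected waste is $mK(X)+o(m)$
for some number $K(X)$.

The function $K$ is homogeneous and subadditive, and it is invariant under
dualizing the whole stock. Terms may be split into proportional parts, and terms
concentrated on one level may be dropped. We write $X\xrightarrow{\,c\,}Y$ if
$K(X+Z)\le c+K(Y+Z)$ for all stocks $Z$. Such rules can be scaled, added, and
composed.

A comparison makes the levels of its two points dependent. We restore
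independence by finishing one point before starting on the other, much as in
successive cancellation decoding \cite{A}.

\begin{lemma}\label{lem:rules}
  {\rm(i)} $[\mu]+[\nu]\xrightarrow{\,0\,}[\mu+\nu]$.

  {\rm(ii)} Let $|\mu|=|\nu|=1$ and $w=\sum_{|i-j|\ne1}\mu(i)\nu(j)$. For each
  answer $\alpha$, put $\nu_{i\alpha}(j)=\mu(i)\nu(j)\psi_\alpha(i,j)$ and
  $\mu_\alpha(i)=|\nu_{i\alpha}|$, where $\psi_\alpha(i,j)$ is given by
  (\ref{eq:psi}) with $\sigma_x=i$ and $\sigma_y=j$. Then
  \[ [\mu]+[\nu]\xrightarrow{\,w\,}Y:=\sum_\alpha[\mu_\alpha]+\sum_{i,\alpha}[\nu_{i\alpha}]. \]
\end{lemma}
{\em Proof.}
(i) Fill each place in the game for $[\mu+\nu]$ independently with a point of the
first or second kind, in the proportion $|\mu|:|\nu|$. The expected shortfall and
surplus are $O(\sqrt m)$. Imitate the missing points by references, and resolve
the surplus ones.

(ii) At scale $Lm$, form $L$ batches. Each consists of $m$ pairs $(x,y)$ with
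laws $\mu,\nu$, and of a copy of $Z$ at scale $m$. Resolve the $O(L)$ points lost
by rounding. Compare all the pairs, at an expected waste of $wLm$. Then, in round
$l=1,\dots,L$, determine the levels of the $x$-points and $Z$-points of batch $l$
and of the $y$-points of batch $l-1$.

Given everything seen before the round, these points have independent levels, and
no two of them have been compared. An $x$-point with answer $\alpha$ has a law
proportional to $\mu_\alpha$. A $y$-point with answer $\alpha$, whose partner
turned out to have level $i$, has a law proportional to $\nu_{i\alpha}$. The
numbers of points of each kind differ from those of $Y+Z$ at scale $m$ by
$O(\sqrt m)$ in expectation, except that the first round has no $y$-points. Each
round thus costs at most $mK(Y+Z)+o(m)$. Resolving the last $y$-points costs at
most $4m$. Divide by $Lm$, and let first $m$ and then $L$ tend to infinity.\qed

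~

We use two families of stocks, each with outer mass $o$ and middle mass $b$:
\[ S(o,b)=[\tfrac o2,b,\tfrac o2],\qquad
   T(o,b)=[\tfrac o2,\tfrac b2,0]+[0,\tfrac b2,\tfrac o2]. \]
Within each family, Lemma~\ref{lem:rules}(i) lets us merge stocks by adding their
parameters. For $o+b=o'+b'=1$, Lemma~\ref{lem:rules}(ii) gives
\begin{multline}\label{eq:SS}
  S(o,b)+S(o',b')\xrightarrow{\,oo'+bb'\,}
  T(\tfrac o2,\tfrac{bo'}2)+S(\tfrac o2,b-\tfrac{bo'}2)\\
  +T(oo',ob')+S(\tfrac{bo'}2,bb').
\end{multline}
The first two terms are the $x$-points with a comparable and with an incomparable
partner. The last two are the still uncertain $y$-points whose partner is on an
outer and on the middle level. Comparisons with references give
\begin{equation}\label{eq:ref}
  S(o,b)\xrightarrow{\,o\,}T(o,b)\xrightarrow{\,o\,}T(o,b/2).
\end{equation}
In the first step the references have level $0$. In the second they have level
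$0$ for the first term of $T$, and level $2$ for the other.

\begin{lemma}\label{lem:mirror}
  $K\big(T(o,b)+T(b,o)\big)\le2U(o,b)$, where
  \[ U(o,b)=1.08\sqrt{ob}+1.42\,\frac{ob}{o+b}. \]
\end{lemma}
{\em Proof.}
Put $G(p,q)=\frac12K([p,q,0]+[q,p,0])$. By duality and subadditivity, it suffices
to show $G\le U$. Both functions are homogeneous, so let $p+q=1$, and assume
$v=pq>0$. Apply Lemma~\ref{lem:rules}(ii) to half of the stock, and apply it with
the two roles exchanged to the other half. The resulting terms come in mirror
pairs, and
\[ 2G(p,q)\le2v+G\big(\tfrac{p(1+q)}2,\tfrac{q(1+p)}2\big)
   +G\big(pq,\tfrac{p^2}2\big)+G\big(\tfrac{q^2}2,pq\big). \]
The six arguments on the right add up to $1+2v\le\frac32$. Suppose that $U$
satisfies the reverse inequality. Then $\Theta=\sup_{p+q=1}(G-U)_+$, which is at
most $4$, satisfies $2\Theta\le\frac32\Theta$, and so it vanishes.

After substituting $U$ and dividing by $v$, the reverse inequality becomes
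\[ \frac{1.08}{\sqrt v}\Big(2-\frac1{\sqrt2}-\frac{\sqrt{2+v}}2\Big)
   +1.42v\Big(\frac3{2+4v}+\frac3{2+v}\Big)\ge2. \]
Both brackets are convex in $v$, so they lie above their tangents at $v=\frac14$.
With $z=2\sqrt v\in(0,1]$, they are thus at least $0.5428+\frac1{24}(1-z^2)$ and
$\frac73+\frac{13}{27}(1-z^2)$. The left side is therefore at least
\[ 1.2624/z-0.09z+0.999z^2-0.171z^4. \]
This function decreases on $(0,1]$, because $1.998z-0.684z^3<1.32$ there. Its
value at $z=1$ is $2.0004$.\qed

\begin{theorem}\label{thm:kup}
  $\kappa<1.22$.
\end{theorem}
{\em Proof.}
We have $4032\kappa=K(S(2016,2016))$. Split this stock into three copies of
$S(672,672)$, and proceed as in Table~\ref{tab:plan}. Steps 1--3 are multiples of
(\ref{eq:SS}). Step 2 uses the merged $S$-terms produced by step 1, and step 3
uses the two halves of $S(336,546)$. Step 4 merges the three remaining $S$-terms
and applies the first rule of (\ref{eq:ref}). Step 5 applies the second rule of
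(\ref{eq:ref}) to a fraction $346/405$ of the result and merges again.

\begin{table}[ht]\caption{A strategy for the stock $S(2016,2016)$}\label{tab:plan}
\begin{center}
\begin{tabular}{l|l|r|l}
step & input & waste & output\\ \hline
1 & $S(672,672)+S(672,672)$ & 672 & $T(336,168)+S(336,504)$\\
  & & & ${}+T(336,336)+S(168,336)$\\
2 & $S(672,672)+S(504,840)$ & 672 & $T(336,126)+S(336,546)$\\
  & & & ${}+T(252,420)+S(126,420)$\\
3 & $S(168,273)+S(168,273)$ & 233 & $T(84,52)+S(84,221)$\\
  & & & ${}+T(64,104)+S(52,169)$\\
4 & $S(262,810)$ & 262 & $T(262,810)$\\
5 & $T(262,810)$ & $<224$ & $T(262,464)$
\end{tabular}
\end{center}
\end{table}

The five steps waste less than $2063$. Split $T(336,336)$ into $T(232,232)$ and
$T(104,104)$, and merge
\begin{align*}
  T(336,168)+T(336,126)+T(84,52)+T(232,232)&\longrightarrow T(988,578),\\
  T(252,420)+T(64,104)+T(262,464)&\longrightarrow T(578,988).
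\end{align*}
Since $U(988,578)<1334$ and $U(104,104)=186.16$, Lemma~\ref{lem:mirror} gives
\[ 4032\kappa<2063+2\cdot1334+186.16=4917.16<1.22\cdot4032, \]
which completes the proof.\qed

\begin{thebibliography}{99}

\bibitem{AD} Ahlswede, R. and Daykin, D. E. (1978) An inequality for the weights
of two families of sets, their unions and intersections, {\em Z. Wahrsch. Verw.
Gebiete} {\bf 43}, 183--185.

\bibitem{A} Ar{\i}kan, E. (2009) Channel polarization: a method for constructing
capacity-achieving codes for symmetric binary-input memoryless channels, {\em
IEEE Trans. Inform. Theory} {\bf 55}, 3051--3073.

\bibitem{BM} van den Berg, J. and Maes, C. (1994) Disagreement percolation in the
study of Markov fields, {\em Ann. Probab.} {\bf 22}, 749--763.

\bibitem{BPS} Brightwell, G., Pr\"omel, H. J., and Steger, A. (1996) The average
number of linear extensions of a partial order, {\em J. Combin. Theory Ser. A}
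{\bf 73}, 193--206.

\bibitem{DKMRV} Daskalakis, C., Karp, R. M., Mossel, E., Riesenfeld, S., and
Verbin, E. (2011) Sorting and selection in posets, {\em SIAM J. Comput.} {\bf
40}, 597--622.

\bibitem{FT} Faigle, U. and Tur\'an, Gy. (1988) Sorting and recognition problems
for ordered sets, {\em SIAM J. Comput.} {\bf 17}, 100--113.

\bibitem{GILL} Giraud, C., Issartel, Y., Leh\'ericy, L., and Lerasle, M. (2019)
Pair-matching: links prediction with adaptive queries, arXiv:1905.07342.

\bibitem{HKS} Halikias, D., Klartag, B., and Slomka, B. A. (2019) Discrete
variants of Brunn--Minkowski type inequalities, arXiv:1911.04392.

\bibitem{H} Heitzig, J. (2002) The asymptotic complexity of partial sorting,
arXiv:math/0205049.

\bibitem{KR} Kleitman, D. J. and Rothschild, B. L. (1975) Asymptotic enumeration
of partial orders on a finite set, {\em Trans. Amer. Math. Soc.} {\bf 205},
205--220.

\bibitem{Li} Li, L. (2026) An asymptotic expansion for the number of labelled
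partial orders, arXiv:2612.32254.

\bibitem{Mo} Montanari, A. (2008) Estimating random variables from random sparse
observations, {\em European Trans. Telecomm.} {\bf 19}, 385--403.

\bibitem{Mu} Murota, K. (2003) {\em Discrete Convex Analysis}, SIAM,
Philadelphia.

\end{thebibliography}

\end{document}
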